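\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf A Leave-Two-Out Proof of Asymptotic Normality for Sorted Group
Average Treatment Effects in Randomized Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sorted group average treatment effect (GATES) is estimated by ranking
experimental units on a score and comparing treated and control outcomes
between two sample quantiles. The main theorem of Imai and Li states that this
estimator, centered at its target and divided by its exact standard deviation,
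is asymptotically standard normal. We prove it by expanding one square. Given
the other units, two units are both misclassified by a sample quantile exactly
when both fall in one fixed interval. The cross term therefore factors, and
the estimator equals a difference of two independent sample means up to an
error that is negligible in mean square. The bias, the variance and the limit
law follow together. The only tools are a binomial tail bound and the classical
central limit theorem. Second moments suffice, and bounded variation is not
needed. The proof covers all but one degenerate case, in which we show that the
original statement is false. We also give a version for cross-fitting.

\medskip
\noindent{\bf Key Words:} causal inference, central limit theorem, complete
randomization, concomitants of order statistics, cross-fitting
\end{abstract}

\section{Introduction}

A score produced by machine learning is often evaluated by sorting the units of
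an experiment into $K$ equal groups and estimating the average treatment effect
$\tau_k$ in each. \citet{IL} base their confidence intervals for this procedure
on their Theorem~2, which asserts that the natural estimator $\hat\tau_k$
satisfies
\begin{equation}\label{eq:main}
  \frac{\hat\tau_k-\tau_k}{\sqrt{\V(\hat\tau_k)}}\ \dto\ N(0,1).
\end{equation}
A proof has three things to handle. The cutoffs are sample quantiles, so group
memberships are dependent. The number of treated units is fixed, so assignments
are dependent. Finally, the denominator is the exact standard deviation, so an
expansion with a remainder that is small in probability is not enough.

This paper handles all three with one second-moment calculation. We write the
error caused by estimating a cutoff as a sum over the misclassified units and
square it. The diagonal terms are small because a given unit is rarely
misclassified. Each cross term, given the other $n-2$ units, is the square of a
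first-order Taylor remainder minus another square. The subtracted square is the
effect of complete randomization, and it can be dropped.

Section~\ref{sec:fixed} states the result, under weaker smoothness and moment
conditions than the original ones. It also shows that \eqref{eq:main} holds if
and only if the limiting variance is positive, a condition that the original
proof uses tacitly. Section~\ref{sec:cf} turns to cross-fitting. The complete
proof of \eqref{eq:main} consists of Appendices~\ref{app:lemma}
and~\ref{app:main}.

\paragraph{Related Literature.}
GATES was introduced by \citet{CDDF}. Two kinds of argument have been used for
estimators of this type. The first conditions on the scores and splits the
estimator into an $L$-statistic and a sum of residuals. It goes back to
\citet{Bhat} and \citet{Yang}, and is followed by \citet{GZ}, \citet{Yad} and
\citet{IL}. The proof of Imai and Li combines the Berry--Esseen theorem, the
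strong law of \citet{Wellner}, the central limit theorem for $L$-statistics of
\citet{Shorack}, a lemma on joint convergence and a separate expansion of the
bias. It also treats the residuals as conditionally independent, which is true
under independent assignment but not, in general, under complete randomization.
Our proof uses none of these steps.

The second argument uses empirical processes. It applies a Donsker theorem to
weighted indicators, uses equicontinuity to insert the random cutoff, and
expands the sample quantile; see \citet{Boehmer} for a related estimator. The
result closest to ours is Proposition~1 of \citet{LI}, a functional limit
theorem for cumulative GATES under complete randomization. It assumes second
moments and a conditional effect that is continuous at every percentile. That
result is uniform in the cutoff, which ours is not. However, weak convergence
does not control $\V(\hat\tau_k)$, so reaching \eqref{eq:main} by this route
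takes a further uniform integrability argument. The calculation given here
replaces both that argument and the process theory.

Several of our ingredients are known. The linear approximation is the one that
appears in \citet{Yad} and \citet{LI}. Comparing the $np$ smallest of $n$
uniform variables with those below $p$, in mean square, is the coupling of
\citet{Hajek}, and \citet{HY} count misclassified units in the same way at the
median. \citet{Stigler} approximated $L$-statistics by independent sums in mean
square, and leaving out two observations is a familiar device in variance
calculations. Our contribution is the factorization \eqref{eq:key} below and
its use to dispose of both sources of dependence at once. We know of no earlier
proof along these lines.

\section{The Proposed Argument}\label{sec:fixed}

Throughout this section the scoring rule $s$ and the number of groups $K$ are
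fixed.

\subsection{Setup}

Unit $i$ has covariates $X_i$, potential outcomes $Y_i(1),Y_i(0)$ and treatment
indicator $T_i$. Our first assumption collects Assumptions~1--3 of \citet{IL}.

\begin{assumption}[Sampling and Design]\label{asm:design}
The triples $(Y_i(1),Y_i(0),X_i)$, $i=1,\dots,n$, are i.i.d. The vector
$T=(T_1,\dots,T_n)$ is independent of them and is uniform on the binary vectors
with $n_1$ ones and $n_0=n-n_1$ zeros. The observed outcome is $Y_i=Y_i(T_i)$.
\end{assumption}

We keep the conventions of that paper. The sizes $n_1$ and $n_0$ are positive
multiples of $K$, and $q=n_1/n$ stays fixed as $n\to\infty$. Scores have no
ties, that is, the distribution function $F$ of $s(X_i)$ is
continuous.\footnote{Imai and Li rely on this when they place exactly $n/K$
units in each group and give $F$ at a sample cutoff a beta law. Some such
convention is needed: with $K=2$, a binary score that is $0$ with probability
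$2/3$, and all effects equal to $1$, their estimator of $\tau_1=1$ tends to
$4/3$. If ties are broken by independent uniform draws, our results apply
unchanged, with $U_i$ the randomized percentile.} The percentiles
$U_i=F(s(X_i))$ are then i.i.d.\ uniform on $(0,1)$. Let $R_i$ be the rank of
$U_i$ in the sample, and let $p_j=j/K$. Define the weighted outcomes
\[
  W_i(1)=\frac{Y_i(1)}{q},\qquad W_i(0)=-\frac{Y_i(0)}{1-q},\qquad W_i=W_i(T_i).
\]
The cumulative effect curve and its estimate at $p_j$ are
\[
  A(v)=\E\big[\{Y_i(1)-Y_i(0)\}\one\{U_i\le v\}\big],\qquad
  \hat A_j=\frac1n\sum_{i=1}^n\one\{R_i\le np_j\}W_i .
\]
In this notation, the GATES and the estimator of Imai and Li are
\[
  \tau_k=K\{A(p_k)-A(p_{k-1})\},\qquad
  \hat\tau_k=K(\hat A_k-\hat A_{k-1}),\qquad k=1,\dots,K.
\]

\subsection{Linearization and Inference}

We need two regularity conditions.

\begin{assumption}[Differentiability at the Thresholds]\label{asm:diff}
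For $0<j<K$, the derivative $\lambda_j=A'(p_j)$ exists and is finite.
\end{assumption}

\begin{assumption}[Second Moments]\label{asm:mom}
$\E\{Y_i(t)^2\}<\infty$ for $t=0,1$.
\end{assumption}

Both follow from the hypotheses of \citet{IL}. Their Assumption~5 requires
third moments. Their Assumption~4 requires, among other things, that
$\mu(u)=\E\{Y_i(1)-Y_i(0)\mid s(X_i)=F^{-1}(u)\}$ be continuous at each
interior $p_j$. Since $A(v)=\int_0^v\mu(u)\,du$, this gives
Assumption~\ref{asm:diff} with $\lambda_j=\mu(p_j)$.

Set $\lambda_0=\lambda_K=0$. Exactly $np_j$ units have rank at most $np_j$, so
\begin{equation}\label{eq:center}
  \hat A_j=\lambda_jp_j+\frac1n\sum_{i=1}^n\one\{R_i\le np_j\}(W_i-\lambda_j).
\end{equation}
Replacing the sample cutoff by the population cutoff in this expression gives
\begin{equation}\label{eq:tilde}
  \tilde A_j=\frac1n\sum_{i=1}^n\psi_{ji}(T_i),\qquad
  \psi_{ji}(t)=\lambda_jp_j+\one\{U_i\le p_j\}\{W_i(t)-\lambda_j\}.
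\end{equation}
The next lemma says that this replacement is harmless.

\begin{lemma}[Error from Estimating a Cutoff]\label{lem:cut}
Under Assumptions~\ref{asm:design}--\ref{asm:mom},
$n\E(\hat A_j-\tilde A_j)^2\to0$ for $j=0,\dots,K$.
\end{lemma}

Appendix~\ref{app:lemma} contains the proof. It rests on an identity for the
misclassification signs $D_i=\one\{R_i\le np_j\}-\one\{U_i\le p_j\}$:
\begin{equation}\label{eq:key}
  D_1D_2=\one\{U_1\in I\}\,\one\{U_2\in I\}\quad\text{almost surely},
\end{equation}
where $I$ is an interval with endpoint $p_j$ that depends only on
$U_3,\dots,U_n$.

To state the main result, put
$\phi_{ki}(t)=K\{\psi_{ki}(t)-\psi_{k-1,i}(t)\}$ and
\[
  \sigma_k^2=q\,\V\{\phi_{ki}(1)\}+(1-q)\,\V\{\phi_{ki}(0)\}.
\]

\begin{theorem}[Asymptotic Normality of the GATES Estimator]\label{thm:main}
Under Assumptions~\ref{asm:design}--\ref{asm:mom}, for $k=1,\dots,K$,
\[
  \sqrt n\,(\E\hat\tau_k-\tau_k)\to0,\qquad
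  n\V(\hat\tau_k)\to\sigma_k^2,\qquad
  \sqrt n\,(\hat\tau_k-\tau_k)\dto N(0,\sigma_k^2).
\]
In particular, \eqref{eq:main} holds whenever $\sigma_k>0$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, also gives the joint normal limit of the
$K$ estimators. It needs no formula for $\V(\hat\tau_k)$. Because the original
statement refers to such a formula, we rederive it in Appendix~\ref{app:var}.

It remains to consider $\sigma_k=0$. Imai and Li assume $\V\{Y_i(t)\}>0$, which
excludes this case when $K=1$ but not when $K\ge2$. For example, let $K=2$, let
$s(X_i)=X_i$ be uniform on $(0,1)$, and let $Y_i(1)=Y_i(0)=\one\{X_i>1/2\}$.
Their Assumptions~1--5 hold, yet $\hat\tau_1=\tau_1=0$ with probability at
least $1/2$, so \eqref{eq:main} fails. The same obstruction arises whenever
$\sigma_k=0$.

\begin{proposition}[Necessity of a Positive Limiting Variance]\label{prop:deg}
Let Assumptions~\ref{asm:design}--\ref{asm:mom} hold, with $K\ge2$ and
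$\sigma_k=0$. Then $Y_i(1)=q\tau_k$ and $Y_i(0)=-(1-q)\tau_k$ almost surely on
$\{p_{k-1}<U_i\le p_k\}$, and $\liminf_n\Pr(\hat\tau_k=\tau_k)>0$. Hence no
rescaling of $\hat\tau_k-\tau_k$ converges in law to $N(0,1)$.
\end{proposition}

See Appendix~\ref{app:deg} for the proof. Theorem~\ref{thm:main} thus
establishes the original conclusion in every case in which it is true. The
proposition also shows that $\sigma_k>0$ as soon as either potential outcome
varies within group $k$.

\section{Extension to Cross-Fitting}\label{sec:cf}

Theorem~6 of \citet{IL} asserts the analogue of \eqref{eq:main} under
cross-fitting. \citet{HY} disproved it with an example in which the fitted
ranking stays random in the limit. Different hypotheses are therefore needed.
We record one sufficient set, under which our calculation applies fold by fold.

Split each arm evenly and at random among a fixed number $L$ of folds. The
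folds are then independent completely randomized experiments of size $m=n/L$,
and we take their arm sizes to be multiples of $K$. Let $\hat s_\ell$ be the
rule trained outside fold $\ell$, and let $\hat s$ have the common law of these
rules. Let $\hat\tau_k^\ell$ be the estimator computed on fold $\ell$ with
$\hat s_\ell$. Showing the scoring rule as an argument, the cross-fitted
estimator and its target are
\[
  \hat\tau_k^{\rm cf}=\frac1L\sum_{\ell=1}^L\hat\tau_k^\ell,\qquad
  \tau_k^{\rm cf}=\E\{\tau_k(\hat s)\}.
\]

\begin{assumption}[Stability of the Ranking]\label{asm:stab}
There is a fixed rule $s$ such that $s$ and, almost surely, $\hat s$ have no
ties and satisfy Assumption~\ref{asm:diff}. Moreover:
\begin{enumerate}
\item[(a)] $U(\hat s)-U(s)\to0$ in probability for a unit independent of the
training data;
\item[(b)] $m\V\{\tau_k(\hat s)\}\to0$;
\item[(c)] for each $\epsilon>0$ there is a nonrandom $\delta\in(0,1/K]$, not
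depending on $m$, such that for $s$ and almost surely for $\hat s$,
\[
  |A(v)-A(p_j)-\lambda_j(v-p_j)|\le\epsilon|v-p_j|
  \quad\text{whenever } |v-p_j|\le\delta,\ 0<j<K.
\]
\end{enumerate}
\end{assumption}

\begin{theorem}[Asymptotic Normality under Cross-Fitting]\label{thm:cf}
Under Assumptions~\ref{asm:design}, \ref{asm:mom} and~\ref{asm:stab},
$n\V(\hat\tau_k^{\rm cf})\to\sigma_k^2(s)$. If $\sigma_k(s)>0$, then
\[
  \frac{\hat\tau_k^{\rm cf}-\tau_k^{\rm cf}}{\sqrt{\V(\hat\tau_k^{\rm cf})}}
  \ \dto\ N(0,1).
\]
\end{theorem}

Appendix~\ref{app:cf} proves this by conditioning on the training data, as in
\citet{DML}; see \citet{Fava} for general limit theorems for split-sample
estimators. Condition (a) is the one that fails in the example of He and Yan.
Condition (b) is a real restriction. It is used only to pass from the effect of
the fitted rule to its average over training samples.

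\section{Concluding Remarks}

For a fixed scoring rule, the limit theory of the GATES estimator reduces to a
calculation about two units. Because the calculation controls a second moment,
it yields the exact variance normalization along with the limit law. It uses
the conditional treatment effect only through the derivative of its integral at
the thresholds, so no smoothness is needed elsewhere. Statements that are
uniform in the cutoff, such as the confidence bands of \citet{LI}, lie outside
its scope.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\LARGE\bf Supplementary Appendix\end{center}

\section{Proof of Lemma~\ref{lem:cut}}\label{app:lemma}

For $j=0$ and $j=K$ we have $\hat A_j=\tilde A_j$. Otherwise write $p=p_j$,
$\lambda=\lambda_j$ and $r=np$, an integer with $2\le r\le n-2$. Put
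\[
  D_i=\one\{R_i\le r\}-\one\{U_i\le p\},\qquad Z_i=W_i-\lambda,\qquad
  G(v)=A(v)-A(p)-\lambda(v-p).
\]
By \eqref{eq:center} and \eqref{eq:tilde},
$\hat A_j-\tilde A_j=n^{-1}\sum_iD_iZ_i$. The summands are exchangeable, so
\begin{equation}\label{eq:square}
  n\E(\hat A_j-\tilde A_j)^2=\E(D_1^2Z_1^2)+(n-1)\,\E(D_1D_2Z_1Z_2).
\end{equation}

\paragraph{The diagonal term.}
The sets $\{i:R_i\le r\}$ and $\{i:U_i\le p\}$ are nested, so all nonzero $D_i$
have the same sign. Hence $\sum_i|D_i|=|np-\sum_i\one\{U_i\le p\}|$. By the
binomial variance formula this has mean at most $\sqrt n$, so
$\Pr(D_1\ne0)\le n^{-1/2}$. Thus, for every $M>0$,
\begin{equation}\label{eq:diag}
  \E(D_1^2Z_1^2)\le Mn^{-1/2}+\E\big[Z_1^2\one\{Z_1^2>M\}\big].
\end{equation}

\paragraph{The cross term.}
Let $V_1<\dots<V_{n-2}$ be the ordered values of $U_3,\dots,U_n$. Units 1 and 2
both have rank at most $r$ exactly when both lie below $V_{r-1}$. They both
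have rank above $r$ exactly when both lie above $V_r$. Therefore
\[
  D_1=D_2=1\iff U_1,U_2\in(p,V_{r-1}),\qquad
  D_1=D_2=-1\iff U_1,U_2\in(V_r,p].
\]
At most one of these two intervals is nonempty, and $D_1D_2$ is never negative.
So \eqref{eq:key} holds with $I$ the interval between $p$ and $\theta$, where
$\theta$ is the point of $[V_{r-1},V_r]$ nearest to $p$.

Next write $Z_i=\xi_i+(T_i-q)\eta_i$, where $\xi_i=Y_i(1)-Y_i(0)-\lambda$ and
$\eta_i=W_i(1)-W_i(0)$. The triple of unit 1, the triple of unit 2, the vector
$T$ and the point $\theta$ are mutually independent. Also $\E T_i=q$ and
$\Cov(T_1,T_2)=-q(1-q)/(n-1)$. Hence \eqref{eq:key} gives
\[
  \E(D_1D_2Z_1Z_2\mid\theta)
  =\big(\E[\xi_1\one\{U_1\in I\}\mid\theta]\big)^2
   -\frac{q(1-q)}{n-1}\big(\E[\eta_1\one\{U_1\in I\}\mid\theta]\big)^2 .
\]
By the definition of $A$, the first square is $G(\theta)^2$. Consequently
\begin{equation}\label{eq:cross}
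  \E(D_1D_2Z_1Z_2)\le\E\{G(\theta)^2\}.
\end{equation}

\paragraph{The size of $G(\theta)$.}
The function $G$ is bounded, and $G(v)=o(|v-p|)$ as $v\to p$ by
Assumption~\ref{asm:diff}. So for each $\epsilon>0$ there is a constant
$C_\epsilon$ with
\begin{equation}\label{eq:taylor}
  G(v)^2\le\epsilon(v-p)^2+C_\epsilon(v-p)^4,\qquad 0\le v\le1.
\end{equation}
Let $x>0$. If $\theta>p+x$, at most $r-2$ of the $V_i$ lie below $p+x$. If
$\theta<p-x$, at least $r$ of them lie below $p-x$. Since $r-2\le(n-2)p\le r$,
each event makes a binomial count with $n-2$ trials deviate from its mean, in a
given direction, by at least $(n-2)x$. Such a deviation has probability at most
$e^{-2(n-2)x^2}$ \citep[Theorem~1]{Hoeffding}. Integrating
$\Pr(|\theta-p|>x)\le2e^{-2(n-2)x^2}$ gives
\begin{equation}\label{eq:moments}
  \E(\theta-p)^2\le(n-2)^{-1},\qquad \E(\theta-p)^4\le(n-2)^{-2}.
\end{equation}

Combining \eqref{eq:square}--\eqref{eq:moments} and using $n-2\ge n/2$, we
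obtain
\begin{equation}\label{eq:bound}
  n\E(\hat A_j-\tilde A_j)^2\le\frac{M}{\sqrt n}
  +\E\big[Z_1^2\one\{Z_1^2>M\}\big]+2\epsilon+\frac{4C_\epsilon}{n}.
\end{equation}
The variable $Z_1^2$ is integrable and its law does not depend on $n$. Let
$n\to\infty$, and then let $M\to\infty$ and $\epsilon\to0$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\tilde\tau_k=K(\tilde A_k-\tilde A_{k-1})=n^{-1}\sum_i\phi_{ki}(T_i)$.
Since $qW_i(1)+(1-q)W_i(0)=Y_i(1)-Y_i(0)$, we have $\E\tilde A_j=A(p_j)$, and
so $\E\tilde\tau_k=\tau_k$. Given $T$, the variable $n\tilde\tau_k$ is a sum of
$n_1$ copies of $\phi_{k1}(1)$ and $n_0$ copies of $\phi_{k1}(0)$, all
independent. This conditional law is the same for every value of $T$. Thus
$n\V(\tilde\tau_k)=\sigma_k^2$, and the central limit theorem for i.i.d.\
variables, applied in each arm, gives
$\sqrt n(\tilde\tau_k-\tau_k)\dto N(0,\sigma_k^2)$.

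By Lemma~\ref{lem:cut}, $\sqrt n(\hat\tau_k-\tilde\tau_k)\to0$ in $L^2$. Hence
$\sqrt n(\hat\tau_k-\tau_k)$ has the same limiting mean, variance and law as
$\sqrt n(\tilde\tau_k-\tau_k)$. If $\sigma_k>0$, dividing by
$\{n\V(\hat\tau_k)\}^{1/2}\to\sigma_k$ yields \eqref{eq:main}. \qed

\medskip
The same argument with the multivariate central limit theorem gives the joint
limit over $k=1,\dots,K$.

\section{Derivation of the Exact Variance}\label{app:var}

Let $f_i=\one\{np_{k-1}<R_i\le np_k\}$, $a_i(t)=f_iY_i(t)$ and
$\Delta_i=Y_i(1)-Y_i(0)$. Let $S_{kt}^2$ be the sample variance of
$a_1(t),\dots,a_n(t)$, with divisor $n-1$. The pairs $(a_i(1),a_i(0))$ are
exchangeable and independent of $T$, so we may fix $T$. Then $\hat\tau_k/K$ is
the mean of $a_i(1)$ over the treated minus the mean of $a_i(0)$ over the
controls.

Put $c_{tu}=\Cov\{a_1(t),a_2(u)\}$, so that
$\E S_{kt}^2=\V\{a_1(t)\}-c_{tt}$. The mean in arm $t$ has variance
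$\E S_{kt}^2/n_t+c_{tt}$, and the two means have covariance $c_{10}$. Moreover
$c_{11}+c_{00}-2c_{10}=\Cov(f_1\Delta_1,f_2\Delta_2)$. Since $\E f_1=1/K$ and
$\E(f_1f_2)=(n-K)/\{K^2(n-1)\}$, we get
\[
  \V(\hat\tau_k)=K^2\Big(\frac{\E S_{k1}^2}{n_1}+\frac{\E S_{k0}^2}{n_0}\Big)
  +\frac{n-K}{n-1}\,\E(\Delta_1\Delta_2\mid f_1f_2=1)
  -\{\E(\Delta_1\mid f_1=1)\}^2 .
\]
This is the expression in Theorem~1 of \citet{IL}.

\section{Proof of Proposition~\ref{prop:deg}}\label{app:deg}

Let $J=(p_{k-1},p_k]$. Up to one additive constant, $\phi_{ki}(t)/K$ equals
$\lambda_{k-1}-\lambda_k$ when $U_i$ is below $J$, equals $W_i(t)-\lambda_k$
when $U_i\in J$, and equals $0$ when $U_i$ is above $J$. If $\sigma_k=0$, this
variable is almost surely constant for each $t$. On $\{U_i\in J\}$ it follows
that $W_i(1)=W_i(0)=w$, where $w=\lambda_k$ if $k<K$ and $w=\lambda_{K-1}$ if
$k=K$. On that event $Y_i(1)-Y_i(0)=qW_i(1)+(1-q)W_i(0)=w$, so $w=\tau_k$. This
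proves the first claim.

Now let $N_j=\sum_i\one\{U_i\le p_j\}-np_j$. If $N_{k-1}\le0\le N_k$, all $n/K$
units of the $k$th sample group have $U_i\in J$, and so $\hat\tau_k=\tau_k$.
For $1<k<K$, the pair $(N_{k-1},N_k)/\sqrt n$ has a centered nondegenerate
normal limit, so the probability of this event has a positive limit. For $k=1$
or $k=K$, one of the two variables is zero and the limit is $1/2$. Every
rescaling of $\hat\tau_k-\tau_k$ therefore has an atom at zero whose mass is
eventually bounded away from zero. This rules out a continuous limit law. \qed

\section{Proof of Theorem~\ref{thm:cf}}\label{app:cf}

Let $\tilde\tau_k^\ell(\cdot)$ be the linear statistic of
Appendix~\ref{app:main}, computed on fold $\ell$ with the indicated rule. Write
$a\approx b$ when $m\E(a-b)^2\to0$. We claim that
\begin{equation}\label{eq:chain}
  \hat\tau_k^\ell-\tau_k^{\rm cf}
  \ \approx\ \hat\tau_k^\ell-\tau_k(\hat s_\ell)
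  \ \approx\ \tilde\tau_k^\ell(\hat s_\ell)-\tau_k(\hat s_\ell)
  \ \approx\ \tilde\tau_k^\ell(s)-\tau_k(s).
\end{equation}
The first step is condition (b).

For the second step, note that every increment of $A$ is at most
$\E|Y_1(1)-Y_1(0)|$ in absolute value, whatever the rule. Condition (c) with
$\epsilon=1$ therefore bounds the slopes $\lambda_j(\hat s)$, and hence $G$, by
a constant free of $m$ and of the training data. By (c) again, $C_\epsilon$ in
\eqref{eq:taylor} can be chosen free of both. Also
$Z_1^2\le C\{1+Y_1(1)^2+Y_1(0)^2\}$ for a constant $C$. Applying
\eqref{eq:bound} to fold $\ell$, conditionally on the training data, thus gives
a nonrandom bound. This bound vanishes when we let $m\to\infty$ and then
$M\to\infty$ and $\epsilon\to0$.

For the third step, (a) and the uniformity of $U(s)$ imply that
$\one\{U(\hat s)\le v\}-\one\{U(s)\le v\}\to0$ in probability for every $v$. By
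dominated convergence, $A(v;\hat s)\to A(v;s)$ in $L^1$. By (c), each slope is
within $\epsilon$ of the corresponding difference quotient over
$[p_j,p_j+\delta]$. So $\lambda_j(\hat s)\to\lambda_j(s)$ in probability. As
the slopes are bounded, dominated convergence gives, for a unit $i$ in fold
$\ell$,
\[
  e_m=\sum_{t=0}^1\E\{\phi_{ki}(t;\hat s_\ell)-\phi_{ki}(t;s)\}^2\to0 .
\]
Given the training data and the assignments, the difference between the last
two expressions in \eqref{eq:chain} is a centered average of $m$ independent
terms. Its unconditional second moment is therefore at most $e_m/m$. This
proves \eqref{eq:chain}.

The average of $\tilde\tau_k^\ell(s)$ over the folds is the full-sample
statistic $\tilde\tau_k(s)$. By the triangle inequality in $L^2$,
$\hat\tau_k^{\rm cf}-\tau_k^{\rm cf}\approx\tilde\tau_k(s)-\tau_k(s)$. Since
$L$ is fixed, both conclusions follow as in Appendix~\ref{app:main}. \qed

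\end{document}
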